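# Exact Constants for Differentially Private Mean Estimation with Heavy-tailed Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study high-confidence mean estimation for heavy-tailed data under pure $\epsilon$-differential privacy. When the covariance is at most $\tau^2I$ and the failure probability $\eta$ satisfies $d\ll\log\frac1\eta\ll n$, the private and non-private errors both have order $\tau\sqrt{\log(1/\eta)/n}$. The whole cost of privacy is therefore in the leading constant. We first show that this cost vanishes at a finite privacy budget: the Gaussian constant $\sqrt2$ is attainable if and only if $\epsilon\ge\log4$ when $d=1$, and if and only if $\epsilon\ge\log4+\frac32$ when $d\ge2$. Next, for every smaller $\epsilon$, we find the exact minimax constant for $d=1$ and for $d\to\infty$. Finally, for $d=1$ we find the exact constant for every $\epsilon$ when only a moment of order $\theta\in(1,2)$ is bounded.

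## I. Introduction

Estimating a mean from heavy-tailed samples is a basic task in both robust statistics and differential privacy (DP) [1]. For scalar data with variance at most $\tau^2$, Catoni [2] obtained the error $(\sqrt2+o(1))\tau\sqrt{\log(1/\eta)/n}$ with probability $1-\eta$. The constant $\sqrt2$ cannot be improved even for Gaussian data.

Under $\epsilon$-DP, work on this problem has concentrated on the order of the error [3]–[5]. For fixed $\epsilon$, however, the privacy term has the same order as the sampling term. It does not become negligible as $n$ grows, and a rate cannot tell us how much accuracy is lost. Two questions remain. Is there a finite $\epsilon$ at which nothing is lost? When there is a loss, how large is it?

Our starting point is an idea of Wang and Xu [6], who studied private $\ell_1$-norm regression. They observed that a bounded Catoni truncation function controls exponential moments and sensitivity at once, so it can serve as the score of an exponential mechanism on a net. We show that suitably designed truncations give the optimal constant. Our contributions are as follows.

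- For covariance at most $\tau^2I$ in any dimension, we give an $\epsilon$-DP estimator with leading constant
$$\max\Big\{\sqrt2,\ \frac1{\sqrt{1-e^{-a}}}\Big\},\qquad\text{where } 2a+2\sinh a=\epsilon .$$
We prove a matching lower bound as $d\to\infty$. We also prove that, in each dimension $d\ge2$, the constant $\sqrt2$ is attainable exactly when $\epsilon\ge\log4+\frac32$.

- For scalar data with a bounded moment of order $\theta\in(1,2]$, we show that the minimax error is
$$(1+o(1))\,\tau\max\Big\{\theta^{\frac12}(2-\theta)^{\frac1\theta-\frac12},\ (1-e^{-\epsilon/2})^{-\frac{\theta-1}\theta}\Big\}\Big(\frac{\log(1/\eta)}n\Big)^{\frac{\theta-1}\theta},$$
with the convention $0^0=1$. For $\theta=2$, privacy is free exactly when $\epsilon\ge\log4$.

For a fixed $d\ge2$ and $\epsilon$ below the threshold, we determine the constant only up to a factor $\sqrt{1+1/d}$. As in [2], the bound $\tau$ is assumed known. Our multivariate algorithm does not run in polynomial time.

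## II. Related Work

For non-private estimation, Lee and Valiant [7] attained Catoni's constant without knowing the variance. Chen et al. [8] extended Catoni's truncation to $\theta<2$, and Bhatt et al. [9] use the sharper coefficient that reappears in our Lemma 6. Van Parys and Zwart [10] study sharp non-private constants under moment constraints. The three-point pair in the non-private part of our Theorem 3 is their least favourable pair.

In $\mathbb R^d$, combining one-dimensional estimates loses Jung's factor $\sqrt{2d/(d+1)}$. Gupta, Hopkins and Price [11] reduced this loss by a small constant factor, in the regime that we consider. They also showed that it is unavoidable under adversarial contamination, and we adapt their simplex construction in Theorem 2. Our upper bound applies without privacy too, but our subject is the dependence on $\epsilon$.

For private estimation, rates under moment assumptions were obtained in [3], [4], an efficient pure DP algorithm in [5], and nearly optimal rates for convex optimization in [12]. None of these identifies the leading constant. Kulesza, Suresh and Wang [13] find an optimal constant for the mean squared error of bounded data. We are not aware of an earlier sharp constant or threshold for heavy-tailed data under $\epsilon$-DP.

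Two further lines of work inform our proofs. Clipped likelihood ratios are central to private testing of simple hypotheses [14], and the cost "KL divergence plus $\epsilon$ times total variation" appears in [15], [16]. Lemma 5 is a version of that change of measure. Our score is related to inverse sensitivity [17] and to reductions from privacy to robustness [18].

## III. Preliminaries

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(z,R)$ is the closed ball of radius $R$ about $z$.

**Definition 1** (Differential privacy [1]). Datasets $D,D'\in(\mathbb R^d)^n$ are neighbors if one is obtained from the other by replacing one entry. An algorithm $\mathcal A$ is $\epsilon$-DP if $\Pr(\mathcal A(D)\in E)\le e^\epsilon\Pr(\mathcal A(D')\in E)$ for all neighbors and all events $E$.

The sensitivity of a real function of $D$ is its largest change between neighbors. We use three standard facts [19]:

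- Privacy parameters add under adaptive composition.
- Adding noise with density $\frac12e^{-|z|}$ to a function of sensitivity $\epsilon$ is $\epsilon$-DP.
- If every $U(\cdot,z)$ has sensitivity at most $\lambda$, sampling $z$ from a finite set with probability proportional to $e^{-\epsilon U(D,z)/(2\lambda)}$ is $\epsilon$-DP. This is the exponential mechanism.

**Assumption 1.** The entries of $D=(x_1,\dots,x_n)$ are i.i.d. with mean $\mu\in\mathbb B(0,\Delta)$, and $\mathbb E|\langle v,x-\mu\rangle|^\theta\le\tau^\theta$ for every unit vector $v$. The parameters $\theta\in(1,2]$ and $\Delta\ge\tau>0$ are known.

For $\theta=2$ this says that the covariance is at most $\tau^2I$. Throughout, write
$$L=\log\frac1\eta,\qquad \theta'=\frac\theta{\theta-1},\qquad r=\Big(\frac Ln\Big)^{1/\theta'}.$$

**Definition 2** (Minimax constant). Let $\mathcal C_\epsilon$ be the infimum of all $c$ for which some $\epsilon$-DP algorithm satisfies $\Pr(\|\mathcal A(D)-\mu\|>c\tau r)\le\eta$ for every distribution obeying Assumption 1. A sequence of parameters $(n,d,\eta,\tau,\Delta)$, with $\epsilon$ and $\theta$ fixed, is *admissible* if
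$$\frac Ld\to\infty\qquad\text{and}\qquad\frac n{L+d\log(2+\Delta/\tau)}\to\infty .$$

By rescaling, we take $\tau=1$ in all algorithms, lemmas and proofs.

**Lemma 1** ($\zeta$-net). For each $\zeta>0$ there is a set $G_\zeta\subset\mathbb B(0,\Delta)$ such that every point of $\mathbb B(0,\Delta)$ is within $\zeta$ of $G_\zeta$, and every ball of radius $R$ contains at most $(1+2R/\zeta)^d$ points of $G_\zeta$.

This follows by taking a maximal $\zeta$-separated set and comparing volumes. Both of our algorithms begin by locating the mean up to a constant factor.

**Lemma 2.** For $\xi\in(0,1]$ there are $J,C\ge1$, depending only on $\theta$ and $\xi$, with the following property. If $L\ge d$ and $n\ge C(L+d\log(2+\Delta))$, then there is a $\xi$-DP algorithm whose output $z_0\in G_r$ satisfies $\Pr(\|z_0-\mu\|>Jr)\le\eta/2$ under Assumption 1.

Lemmas 2–6 are proved in the Appendix.

## IV. Main Methods

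### A. Bounded second moment case

Let $\theta=2$. Catoni's method rests on the inequality
$$\log(1+t+t^2/2)+\log(1-t+t^2/2)\ge0 .$$
It implies that no dataset is consistent with two distant candidate means. In $\mathbb R^d$ this bounds only the diameter of the set of consistent means. To bound its radius, we compare $k$ candidates simultaneously, using the following truncated inequality.

**Lemma 3.** Let $\alpha\ge\frac13$ and $\beta\ge\frac16$, and define
$$\psi(t,s)=\min\Big\{\log(1+t+\alpha t^2+\beta s^2),\ \frac1{4\beta}\Big\}.$$
If $\sum_{j=1}^kt_j=0$ and $s^2=\frac1k\sum_jt_j^2$, then $\sum_j\psi(t_j,s)\ge0$.

Given $\kappa=1-e^{-a}\in(0,\frac12]$, we choose
$$\alpha=\frac1{4(1-e^{-2a})},\qquad\beta=e^{-a}\alpha .$$
Then $\alpha\ge\frac13$, $\beta\ge\frac16$ and $\alpha+\beta=\frac1{4\kappa}$. Since $1+t+\alpha t^2\ge1-\frac1{4\alpha}=e^{-2a}$ and $\frac1{4\beta}=2\sinh a$, we have
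$$-2a\le\psi\le2\sinh a.\tag{1}$$
This leads us to define the continuous increasing function
$$\kappa_\infty(\epsilon)=1-e^{-a},\qquad\text{where }2a+2\sinh a=\epsilon .$$

For a tuple $A=(z_1,\dots,z_k)$ of points in $\mathbb R^d$, let $\bar z$ be its average, $v_j=z_j-\bar z$, and $V_A=\frac1k\sum_j\|v_j\|^2$. Put
$$t_j(x)=-2\kappa\langle v_j,x-\bar z\rangle,\qquad s(x)^2=\frac1k\sum_jt_j(x)^2,$$
$$m_j=2\kappa\|v_j\|^2-4\kappa^2\big(\alpha\|v_j\|^2+\beta V_A\big),\qquad f_{A,j}(x)=\psi(t_j(x),s(x))+m_j .$$
The value $f_{A,j}(x)$ measures the evidence that $x$ provides against $z_j$ being the mean. The $m_j$ average to $\kappa V_A$, so Lemma 3 gives
$$\frac1k\sum_{j=1}^kf_{A,j}(x)\ge\kappa V_A\qquad\text{for every }x\in\mathbb R^d.\tag{2}$$

---

**Algorithm 1:** Exponential mechanism for the mean (second moment)

**Input:** $D$, $\epsilon$, $\eta$, $\Delta$, and a slack parameter $0<\xi<\min\{1,\epsilon/2\}$.

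**Parameters:** With $J$ from Lemma 2, set
$$\epsilon_0=\frac{\epsilon-2\xi}{1+\xi},\quad\kappa=\min\{\tfrac12,\kappa_\infty(\epsilon_0)\},\quad k=\lceil1/\xi\rceil+1,\quad H=4J+2,\quad\zeta=\frac{\xi r}{2H},$$
$$N=\Big(1+\frac{2H^2}\xi\Big)^d,\quad K=\frac1\xi\log\frac N\xi,\quad T=(1+2\xi)L,\quad\rho=\frac{(1+2\xi)r}{\sqrt\kappa}.$$

1. Compute $z_0$ by Lemma 2. Let $W=G_\zeta\cap\mathbb B(z_0,(J+1)r)$ and $W'=G_\zeta\cap\mathbb B(z_0,(J+2)r)$.
2. For $z\in W$, let $S(D,z)$ be the maximum of $\sum_{i=1}^nf_{A,j}(x_i)$ over all $A\in W^k$ and $j$ with $z_j=z$.
3. For $w\in W'$, let
$$h(D,w)=\max\big(\{0\}\cup\{T-S(D,z):z\in W,\ \|z-w\|>\rho+\zeta\}\big).$$
4. Output $\hat\mu=w\in W'$ with probability proportional to $\exp(-\max\{\xi h(D,w),\,h(D,w)-K\})$.

---

**Theorem 1.** For every $\epsilon,\gamma>0$ there are $\xi$ and $C$, depending only on $\epsilon$ and $\gamma$, such that the following holds. Suppose $L\ge Cd$ and $n\ge C(L+d\log(2+\Delta/\tau))$. Then Algorithm 1 is $\epsilon$-DP. Under Assumption 1 with $\theta=2$, with probability at least $1-\eta$,
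$$\|\hat\mu-\mu\|\le(1+\gamma)\,\tau\sqrt{\max\Big\{2,\frac1{\kappa_\infty(\epsilon)}\Big\}\frac{\log(1/\eta)}n}.$$

**Theorem 2.** Let $\theta=2$, fix an integer $d_0\ge1$, and write $\kappa_\infty=\kappa_\infty(\epsilon)$. Along every admissible sequence with $d\ge d_0$,
$$\liminf\mathcal C_\epsilon^2\ge\max\Big\{2,\ \frac{d_0}{(d_0+1)\kappa_\infty}\Big\}.\tag{3}$$
If $d_0\ge2$ and $\kappa_\infty<\frac12$, then also
$$\liminf\mathcal C_\epsilon^2\ge2+\frac{(1-2\kappa_\infty)^2}{4\kappa_\infty}.\tag{4}$$
The lower bound $2$ holds for non-private algorithms as well.

**Remark 1.** We have $\kappa_\infty\ge\frac12$ exactly when $a\ge\log2$, that is, when $\epsilon\ge\log4+\frac32$. Hence, along any admissible sequence with $d\ge2$,
$$\mathcal C_\epsilon\to\sqrt2\quad\Longleftrightarrow\quad\epsilon\ge\log4+\tfrac32 .$$
If $d\to\infty$, then (3) holds for every $d_0$, so $\mathcal C_\epsilon^2\to\max\{2,1/\kappa_\infty(\epsilon)\}$ for every $\epsilon>0$. Thus the constant in Theorem 1 is the smallest one that is valid in all dimensions.

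**Proof of Theorem 1.** We first show that, for every dataset and every $z_0\in G_r$,
$$\min_{w\in W'}h(D,w)=0.\tag{5}$$
The set $W'$ is nonempty because $\zeta\le r$. Let $F=\{z\in W:S(D,z)<T\}$. If $F$ is empty, then $h(D,\cdot)=0$. Otherwise, for each $A\in F^k$, summing (2) over the data gives
$$n\kappa V_A\le\frac1k\sum_jS(D,z_j)\le T .$$

Let $\mathbb B(c,R)$ be the smallest ball containing $F$. Its center is a convex combination of points of $F$ at distance exactly $R$ from $c$, since otherwise moving $c$ towards the convex hull of those points would shrink the ball. As in Maurey's sampling argument, draw the $k$ entries of $A$ independently according to these convex weights. Then $\mathbb EV_A=(1-\frac1k)R^2$, so
$$R^2\le\frac k{k-1}\cdot\frac T{n\kappa}\le\frac{(1+\xi)(1+2\xi)r^2}\kappa\le\rho^2 .$$
Since $c\in\mathbb B(0,\Delta)\cap\mathbb B(z_0,(J+1)r)$, some $w\in W'$ is within $\zeta$ of $c$. All of $F$ is within $\rho+\zeta$ of this $w$, which proves (5).

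We turn to privacy. By (1) and the choice of $\kappa$, each $f_{A,j}$ takes values in an interval of length at most $\epsilon_0$. For fixed $z_0$, both $S$ and $h$ therefore have sensitivity at most $\epsilon_0$. The usual exponential mechanism loses a factor two through its normalizing constant, which would change our answer. Property (5) lets us avoid this loss.

**Lemma 4.** Let $1\le|W'|\le N$, $\xi\in(0,1)$ and $K=\xi^{-1}\log(N/\xi)$. Suppose each $h(\cdot,w)$ has sensitivity at most $\epsilon_0$, and (5) holds for all $D$. Then Step 4 is $((1+\xi)\epsilon_0+\xi)$-DP, and it outputs each $w$ with probability at most $e^{K-h(D,w)}$.

Together with Lemma 2, the total privacy parameter is $(1+\xi)\epsilon_0+2\xi=\epsilon$.

For utility, fix $z^*\in G_\zeta$ with $\|z^*-\mu\|\le\zeta$, and let $W^*=G_\zeta\cap\mathbb B(\mu,(2J+1)r)$. This set is deterministic and has diameter at most $B=Hr$. By Lemma 1, both $W^*$ and $W'$ have at most $N$ points.

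Take $A\in(W^*)^k$ with $z_j=z^*$. Then $\|v_l\|\le B$ for all $l$, and $\|\mu-\bar z\|\le2B$. Assumption 1 gives
$$\mathbb Et_j(x)\le-2\kappa\|v_j\|^2+2\kappa B\zeta,\qquad\mathbb Et_l(x)^2\le4\kappa^2\|v_l\|^2(1+4B^2).$$
Using $e^{\psi(t,s)}\le1+t+\alpha t^2+\beta s^2$, $\alpha+\beta=\frac1{4\kappa}$ and $\kappa\le\frac12$, we obtain
$$\mathbb Ee^{f_{A,j}(x)}\le e^{m_j}\big(1-m_j+B\zeta+2B^4\big)\le e^{B\zeta+2B^4}.$$
For large $C$ we have $n(B\zeta+2B^4)=\frac{\xi L}2+2H^4r^2L\le\xi L$. Define $S^*(D)$ in the same way as $S(D,z^*)$, but with $W^*$ in place of $W$. Bounding the maximum of the exponentials by their sum yields
$$\mathbb Ee^{S^*(D)}\le kN^{k-1}e^{\xi L}.\tag{6}$$

On the event $\|z_0-\mu\|\le Jr$, we have $z^*\in W\subset W^*$. Every $w\in W'$ with $\|w-z^*\|>\rho+\zeta$ then satisfies $h(D,w)\ge T-S^*(D)$. Lemmas 2 and 4 and inequality (6) give
$$\Pr(\|\hat\mu-\mu\|>\rho+2\zeta)\le\frac\eta2+Ne^{K-T}\,\mathbb Ee^{S^*(D)}\le\frac\eta2+\eta\,kN^ke^{K-\xi L}.$$
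Since $\log(2kN^k)+K=O_\xi(d)$, the right side is at most $\eta$ for large $C$.

Finally, $\rho+2\zeta\le(1+3\xi)r/\sqrt\kappa$, and $\kappa\to\min\{\frac12,\kappa_\infty(\epsilon)\}$ as $\xi\to0$. Taking $\xi$ small enough completes the proof. ∎

**Proof of Theorem 2.** We use the following change of measure. Here $\operatorname{rad}$ denotes the radius of the smallest enclosing ball.

**Lemma 5.** Fix $\theta\in(1,2]$ and $u_1,\dots,u_k\in\mathbb R^{d_0}$. Suppose that for all small $g>0$ there are distributions $Q$, $P_j$ and $Q_j\ll P_j$ on $\mathbb R^{d_0}$ such that, as $g\to0$:

1. $P_j$ has mean $g^{1/\theta'}u_j$ and satisfies the moment condition of Assumption 1 with $\tau=1+o(1)$.
2. For each $j$ there is a coupling of $X\sim Q$ and $X'\sim Q_j$ under which
$$Y=\epsilon\mathbf 1\{X\ne X'\}+\log\frac{dQ_j}{dP_j}(X')$$
satisfies $\mathbb EY\le g+o(g)$ and $\mathbb EY^2=O(g)$.

Then $\liminf\mathcal C_\epsilon\ge\operatorname{rad}\{u_1,\dots,u_k\}$ along every admissible sequence with $d\ge d_0$. If $X=X'$ in all the couplings, the bound also holds without privacy.

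In the discrete distributions below, all unspecified mass is at the origin.

*A Gaussian pair.* Take $P_\pm=\mathcal N(\pm\sqrt{2g},1)$ and $X=X'\sim\mathcal N(0,1)$. Then $Y=g\mp\sqrt{2g}X$ and $u_\pm=\pm\sqrt2$. This gives the first term in (3).

*A simplex.* Let $2a+2\sinh a=\epsilon$, and put
$$c=\frac{d_0}{d_0+1},\qquad q=\frac g{\kappa_\infty(1+e^a)^2}.$$
Let $\nu_0,\dots,\nu_{d_0}$ be the unit vertices of a regular simplex, so that $\sum_j\nu_j=0$ and $c\sum_j\nu_j\nu_j^\top=I$. Define:

- $Q$ has mass $q$ at each point $-\sqrt{c/q}\,\nu_j$.
- $Q_j$ is obtained from $Q$ by moving the $j$-th atom to $e^{-a}\sqrt{c/q}\,\nu_j$. This move also defines the coupling.
- $P_j$ is obtained from $Q_j$ by raising the mass of the moved atom to $qe^{2a}$.

Each $P_j$ has second moment matrix $I$ and mean $(1+e^a)\sqrt{cq}\,\nu_j=\sqrt{cg/\kappa_\infty}\,\nu_j$. The variable $Y$ equals $\epsilon-2a=2\sinh a$ on the moved atom, $0$ on the other nonzero atoms, and $(e^{2a}-1)q+O(q^2)$ at the origin. Therefore $\mathbb EY^2=O(g)$ and
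$$\mathbb EY=2q(1+e^a)\sinh a+O(q^2)=g+O(g^2),\tag{7}$$
where we used $2\sinh a=\kappa_\infty(1+e^a)$. The points $u_j=\sqrt{c/\kappa_\infty}\,\nu_j$ have equal norms and sum to zero, so their enclosing radius is $\sqrt{c/\kappa_\infty}$. This proves (3).

*A triangle.* On $\mathbb R$, with the same $q$, let $Q'$ have mass $q$ at $-q^{-1/2}$, and let $P'$ have mass $qe^{2a}$ at $e^{-a}q^{-1/2}$. Both have second moment $1$, and their means differ by $\sqrt{g/\kappa_\infty}$. Take
$$Q=\mathcal N(0,1)\otimes Q',\qquad P_\pm=\mathcal N(\pm\sqrt{2g},1)\otimes Q',\qquad P_3=\mathcal N(0,1)\otimes P'.$$
For $P_\pm$, use $X'=X$, so that $Y$ is as for the Gaussian pair. For $P_3$, move the nonzero atom of the second coordinate to $e^{-a}q^{-1/2}$. Then (7) and $\mathbb EY^2=O(g)$ hold again.

Up to translation, the points $u_j$ are $(\pm\sqrt2,0)$ and $(0,\ell)$, where $\ell=\kappa_\infty^{-1/2}>\sqrt2$. This triangle is acute, so its enclosing radius is its circumradius $(\ell^2+2)/(2\ell)$. Squaring gives (4). ∎

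### B. Bounded $\theta$-th moment case

Now let $d=1$ and $\theta\in(1,2]$. Define
$$c_\theta=\theta^{1/2}(2-\theta)^{1/\theta-1/2},\qquad\text{so that }c_2=\sqrt2 .$$
On the line, an odd truncation function and Laplace noise suffice. For $\kappa\in(0,1)$, put $y_0=\theta'\kappa$ and $b=y_0^{1-\theta}/\theta$, and let
$$\psi_\kappa(y)=\begin{cases}-\log(1-y+by^\theta),&0\le y\le y_0,\\-\log(1-\kappa),&y\ge y_0,\\-\psi_\kappa(-y),&y<0.\end{cases}$$
For $\theta=2$ and $\kappa=\frac12$, this is the function of Catoni used in [6]. We let $\kappa$ depend on the privacy budget.

**Lemma 6.** If $\kappa\le c_\theta^{-\theta'}$, then $|\psi_\kappa|\le-\log(1-\kappa)$, and for all $y\in\mathbb R$,
$$-\log(1-y+b|y|^\theta)\le\psi_\kappa(y)\le\log(1+y+b|y|^\theta).$$

---

**Algorithm 2:** Truncated estimator for a scalar mean ($\theta$-th moment)

**Input:** $D$, $\epsilon$, $\eta$, $\Delta$, $\theta$, and a slack parameter $0<\xi<\min\{1,\epsilon\}$.

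1. Set $\kappa=\min\{c_\theta^{-\theta'},\,1-e^{-(\epsilon-\xi)/2}\}$ and $\iota=y_0\big(L/(n\kappa)\big)^{1/\theta}$.
2. Compute $z_0$ by Lemma 2, and independently draw $Z$ with density $\frac12e^{-|z|}$.
3. Output $\displaystyle\hat\mu=z_0+\frac1{n\iota}\Big(Z+\sum_{i=1}^n\psi_\kappa\big(\iota(x_i-z_0)\big)\Big)$.

---

**Theorem 3.** Let $d=1$, $\theta\in(1,2]$, $\epsilon>0$, and
$$c_\theta(\epsilon)=\max\big\{c_\theta,\ (1-e^{-\epsilon/2})^{-1/\theta'}\big\}.$$
For every $\gamma>0$ there are $\xi$ and $C$, depending only on $\theta,\epsilon,\gamma$, such that the following holds. If $L\ge C$ and $n\ge C(L+\log(2+\Delta/\tau))$, then Algorithm 2 is $\epsilon$-DP, and under Assumption 1,
$$\Pr\big(|\hat\mu-\mu|>(1+\gamma)\,c_\theta(\epsilon)\,\tau r\big)\le\eta .$$
Moreover, $\mathcal C_\epsilon\to c_\theta(\epsilon)$ along every admissible sequence. The lower bound $c_\theta$ holds for non-private algorithms as well.

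**Remark 2.** Privacy is thus free on the line exactly when $\epsilon\ge-2\log(1-c_\theta^{-\theta'})$. For $\theta=2$ this threshold is $\log4$. At $\theta=2$ and $\epsilon=1$, the optimal constant is about $1.59$ for $d=1$ and $2.13$ for $d\to\infty$. As $\epsilon\to0$, these constants behave like $\sqrt{2/\epsilon}$ and $\sqrt{4/\epsilon}$. Their ratio tends to the limiting Jung factor $\sqrt2$, as it does under contamination [11].

**Proof of Theorem 3.** For fixed $z_0$, the sum in Step 3 has sensitivity at most $-2\log(1-\kappa)\le\epsilon-\xi$. Privacy follows by composition.

For utility, fix $z\in G_r$ with $|z-\mu|\le Jr$, and let
$$X_z=\sum_{i=1}^n\psi_\kappa\big(\iota(x_i-z)\big)-n\iota(\mu-z).$$
We have $nb\iota^\theta=(\theta'-1)L$, and Minkowski's inequality gives $\mathbb E|x-z|^\theta\le(1+Jr)^\theta$. Hence Lemma 6 yields
$$\mathbb Ee^{\pm X_z}\le e^M,\qquad\text{where }M=(\theta'-1)(1+Jr)^\theta L .$$
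The bound $\Pr(Z>t)\le\frac12e^{-t}$ holds for every real $t$. Conditioning on the data, we get
$$\Pr(|X_z+Z|>M+t)\le\tfrac12e^{-M-t}\,\mathbb E\big(e^{X_z}+e^{-X_z}\big)\le e^{-t}.$$
There are at most $2J+1$ such points $z$. Take a union bound with $t=L+\log(4J+2)$, and apply Lemma 2. Since $\hat\mu-\mu=(X_{z_0}+Z)/(n\iota)$, with probability at least $1-\eta$,
$$|\hat\mu-\mu|\le\frac{(\theta'-1)(1+Jr)^\theta L+L+\log(4J+2)}{\theta'L}\cdot\kappa^{-1/\theta'}r .$$
Choosing $\xi$ small and then $C$ large proves the upper bound.

For the lower bound, we apply Lemma 5 to two pairs. In both, $P_\pm$ has raw $\theta$-th absolute moment $1$ and mean $o(1)$, so the moment condition holds.

First, let $p=g/(1-e^{-\epsilon/2})$. Let $P_\pm$ have mass $p$ at $\pm p^{-1/\theta}$, and let $Q_\pm$ have mass $pe^{-\epsilon/2}$ at the same point. Take $Q=\frac12(Q_++Q_-)$ and $X'=\pm|X|$. Away from the origin, $Y$ takes the values $\epsilon/2$ and $-\epsilon/2$ with equal probability. At the origin, $Y=(1-e^{-\epsilon/2})p+O(p^2)$. Hence $\mathbb EY=g+O(g^2)$ and $\mathbb EY^2=O(g)$. The means are $\pm p^{1/\theta'}$, so
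$$\liminf\mathcal C_\epsilon\ge(1-e^{-\epsilon/2})^{-1/\theta'}.$$

Second, we prove the bound $c_\theta$. For $\theta=2$ it follows from the Gaussian pair. For $\theta<2$, let $s=\sqrt{\theta(2-\theta)}$ and $p=g/(2-\theta)$. Let $P_+$ have mass $p(1+s)/2$ at $p^{-1/\theta}$ and mass $p(1-s)/2$ at $-p^{-1/\theta}$, and let $P_-$ be its reflection. Let $X=X'$ have mass $p\sqrt{1-s^2}/2=p(\theta-1)/2$ at each of these two points.

Away from the origin, $Y$ takes the values $\pm\frac12\log\frac{1+s}{1-s}$ with equal probability. At the origin, $Y=(2-\theta)p+O(p^2)$. Again $\mathbb EY=g+O(g^2)$ and $\mathbb EY^2=O(g)$. The means are $\pm sp^{1/\theta'}=\pm c_\theta g^{1/\theta'}$, which completes the proof. ∎

## Appendix

**Proof of Lemma 2.** Following [6], we run the exponential mechanism on a net with a truncated score. Let $\phi(y)=\max\{-1,\min\{y,1\}\}$ and $\iota=(L/n)^{1/\theta}$, so that $n\iota r=n\iota^\theta=L$. Note that $r\le1$. Let $\mathcal V$ be a $\frac12$-net of the unit sphere with at most $5^d$ points, and put
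$$U(z)=\max_{v\in\mathcal V}\sum_{i=1}^n\phi(\iota\langle v,x_i-z\rangle).$$
This has sensitivity at most $2$. Sampling $z_0\in G_r$ with probability proportional to $e^{-cU(z_0)}$, where $c=\xi/4$, is therefore $\xi$-DP.

We have $e^{\phi(y)}\le1+\phi(y)+\phi(y)^2\le1+y+2|y|^\theta$. So if $\mathbb EX=0$ and $\mathbb E|X|^\theta\le1$, then for every real $m$,
$$\mathbb Ee^{\phi(\iota(X+m))}\le\exp\big(\iota m+4\iota^\theta+4|\iota m|^\theta\big).\tag{8}$$
Fix $z^\circ\in G_r$ within $r$ of $\mu$. Applying (8) with $|m|\le r$ gives $\mathbb Ee^{U(z^\circ)}\le5^de^{9L}\le e^{11L}$.

Now let $z\in G_r$ and $\delta=\|z-\mu\|$. Choose $v\in\mathcal V$ with $\langle v,\mu-z\rangle\ge\delta/2$. Put $c_0=8^{-1/(\theta-1)}$ and $m=\min\{\delta/2,c_0/\iota\}$, so that $4(\iota m)^\theta\le\iota m/2$. Since $\phi$ is odd and non-decreasing,
$$-\phi(\iota\langle v,x-z\rangle)\le\phi\big(\iota(-\langle v,x-\mu\rangle-m)\big).$$
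Thus (8) gives $\mathbb Ee^{-U(z)}\le e^{4L-n\iota m/2}$. As $2c\le1$, Hölder's inequality yields
$$\Pr(z_0=z)\le\mathbb Ee^{cU(z^\circ)-cU(z)}\le\big(\mathbb Ee^{U(z^\circ)}\,\mathbb Ee^{-U(z)}\big)^c\le e^{15cL}\big(e^{-cL\delta/(4r)}+e^{-cc_0n/2}\big).$$
At most $(2j+3)^d$ net points have $jr\le\delta<(j+1)r$. Using $d\le L$, for integer $J$ we get
$$\Pr(\|z_0-\mu\|>Jr)\le\sum_{j\ge J}\big((2j+3)e^{15c-cj/4}\big)^L+\Big(1+\frac{2\Delta}r\Big)^de^{15cL-cc_0n/2}.$$
Choose $J$ so that $\sum_{j\ge J}(2j+3)e^{15c-cj/4}\le\frac1{4e}$. Since $L\ge1$, the first term is then at most $\eta/4$. Also,
$$d\log(1+2\Delta/r)\le d\log(1+2\Delta)+L\log(n/L),$$
so the second term is at most $\eta/4$ when $C$ is large. ∎

**Proof of Lemma 3.** Put $y=\beta s^2$, $z=1+y$ and $z'=1+4\beta y$. We claim that for every real $t$,
$$\psi(t,s)\ge\frac{y+t-\beta t^2}{\max\{z,z'\}}.\tag{9}$$
The right side sums to zero over $t_1,\dots,t_k$, so (9) implies the lemma.

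The numerator in (9) is at most $y+\frac1{4\beta}=\frac{z'}{4\beta}$. Hence the right side is at most $\frac1{4\beta}$, and it remains to compare it with the logarithm.

For every real $u$ we have $\log(1+u+u^2/3)\ge u-u^2/6$. Indeed, the difference vanishes at $0$ and has derivative $u^3/\big(9(1+u+u^2/3)\big)$. Using also $\alpha\ge\frac1{3z}$ and $\log z\ge y/z$, we obtain
$$\log(z+t+\alpha t^2)\ge\log z+\log\Big(1+\frac tz+\frac{t^2}{3z^2}\Big)\ge\frac{y+t}z-\frac{t^2}{6z^2}.\tag{10}$$

If $\beta\le\frac14$, then $\max\{z,z'\}=z$, and (9) follows from (10) because $\frac1{6z}\le\beta$.

If $\beta>\frac14$, then $\max\{z,z'\}=z'$. From $4\beta z^2-z'=(4\beta-1)z+y+4\beta y^2\ge(4\beta-1)z$, we get
$$\begin{aligned}\frac{y+t}z-\frac{t^2}{4z^2}-\frac{y+t-\beta t^2}{z'}&=\frac{(4\beta-1)y(y+t)}{zz'}+\frac{4\beta z^2-z'}{4z^2z'}\,t^2\\&\ge\frac{4\beta-1}{zz'}\Big(y+\frac t2\Big)^2\ge0 .\end{aligned}$$
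Together with (10), this proves (9). ∎

**Proof of Lemma 4.** Let $\varphi(h)=\max\{\xi h,h-K\}$ and $Z(D)=\sum_we^{-\varphi(h(D,w))}$. By (5), $Z(D)\ge1$. Since $\varphi(h)\ge h-K$, this gives the bound on the output probabilities.

Let $D,D'$ be neighbors. As $\varphi$ is $1$-Lipschitz, each unnormalized weight changes by a factor of at most $e^{\epsilon_0}$. Moreover, $\varphi(h)\ge\xi h$, with equality for $0\le h\le K$. Splitting the sum according to whether $h(D,w)\le K$, we find
$$Z(D')\le e^{\xi\epsilon_0}\sum_we^{-\xi h(D,w)}\le e^{\xi\epsilon_0}\big(Z(D)+Ne^{-\xi K}\big)\le e^{\xi\epsilon_0}(1+\xi)Z(D).$$
The ratio of output probabilities is therefore at most $e^{\epsilon_0+\xi\epsilon_0+\xi}$. ∎

**Proof of Lemma 5.** Fix $\gamma\in(0,1)$ and set $g=(1-\gamma)L/n$. Along an admissible sequence, $g\to0$ and $L\to\infty$. Embed all the distributions in $\mathbb R^d$, and rescale them by a common factor $1+o(1)$ so that the $P_j$ satisfy the moment condition with $\tau=1$. This leaves the law of $Y$ unchanged. The resulting means $\mu_j$ tend to zero, so they eventually lie in $\mathbb B(0,\Delta)$.

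Suppose an $\epsilon$-DP algorithm $\mathcal A$ has error at most $R<\operatorname{rad}\{\mu_1,\dots,\mu_k\}$ with probability at least $1-\eta$ under each $P_j$. Let $F_j(D)=\Pr(\|\mathcal A(D)-\mu_j\|>R\mid D)$. No output is within $R$ of all the $\mu_j$, so $\sum_jF_j\ge1$. Choose $j$ with $\mathbb E_{Q^n}F_j\ge1/k$.

Form $D$, $D'$ and $Y_1,\dots,Y_n$ from $n$ independent copies of the $j$-th coupling. Change measure, and then apply privacy once for each entry in which $D$ and $D'$ differ. This gives
$$\eta\ge\mathbb E_{P_j^n}F_j\ge\mathbb E\Big[F_j(D')\prod_{i=1}^n\Big(\frac{dQ_j}{dP_j}(X_i')\Big)^{-1}\Big]\ge\mathbb E\big[F_j(D)e^{-\sum_iY_i}\big].$$
Privacy is not used if $D=D'$.

The sum $\sum_iY_i$ has mean at most $(1-\gamma+o(1))L$ and variance $O(L)$. By Chebyshev's inequality, it exceeds $(1-\gamma/2)L$ with probability $o(1)$. Hence
$$e^{-L}\ge e^{-(1-\gamma/2)L}\big(1/k-o(1)\big),$$
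which is eventually false. Consequently,
$$\liminf\mathcal C_\epsilon\ge(1-\gamma)^{1/\theta'}\operatorname{rad}\{u_1,\dots,u_k\}.$$
Letting $\gamma\to0$ finishes the proof. ∎

**Proof of Lemma 6.** Let $q(y)=1+y+b|y|^\theta$. On $[0,y_0]$, the function $q(-y)$ decreases from $1$ to $1-\kappa$, which is the global minimum of $q$. This gives the bound on $|\psi_\kappa|$, and also the left inequality for $y\ge0$.

We next show that $q(y)q(-y)\ge1$ for $y>0$. With $S=\sqrt{1+y^2}$, this is equivalent to
$$b\ge\frac{S-1}{y^\theta}=(S-1)^{1-\theta/2}(S+1)^{-\theta/2}.$$
The logarithmic derivative of the right side in $S$ is $(1-(\theta-1)S)/(S^2-1)$. Its supremum is thus reached at $S=1/(\theta-1)$, or as $S\downarrow1$ when $\theta=2$. The supremum equals
$$(\theta-1)^{\theta-1}\theta^{-\theta}c_\theta^\theta\le(\theta-1)^{\theta-1}\theta^{-\theta}\kappa^{1-\theta}=b,$$
where the inequality uses $\kappa\le c_\theta^{-\theta'}$.

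It follows that $\psi_\kappa(y)\le\log q(y)$ on $[0,y_0]$. The same holds for $y\ge y_0$, where $\psi_\kappa$ is constant and $q$ is increasing. Both inequalities extend to $y<0$ because $\psi_\kappa$ is odd. ∎
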